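# MIACE Beyond Attainment: The Exact Overshoot Threshold for Cascades of Three or More Lags with Pure Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIACE criterion combines the absolute areas of the tracking error and of the equilibrium-centered command. For a cascade of stable lags with pure delay, a response attaining its universal lower bound is monotone, but attainment requires a sufficiently large effort weight. We determine the optimum below that threshold. The minimization is over all commands, either with impulses allowed or within an amplitude range having the equilibrium in its interior.

For three or more lags, the minimizer below the threshold is unique. It is an infinite train of alternating pulses, and the output crosses its target infinitely often. The optimum of such a cascade is therefore monotone exactly when the bound is attained. The pulse spacing tends to a value fixed by the square-wave response, and the ratio of successive pulses tends to a zero of the z-transform of the sampled impulse response. With one or two lags and no amplitude limit, the optimum remains monotone.

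Without amplitude limits, we also treat every stable minimum-phase rational plant of relative degree $N\ge3$. At all sufficiently small weights, every minimizer overshoots. As the weight tends to zero, the rescaled responses converge to a profile depending only on $N$, whose overshoot is zero for $N=3$ and positive for $N\ge4$.

## 1 Introduction

A chain of lags can be hurried toward a new setpoint by pushing the command above its final value. The plant absorbs only a limited amount of such a push. Beyond that amount, the command has to brake if overshoot is to be avoided. The best braking might stop the output exactly at the target, or it might let the output pass. An absolute-area criterion charges small errors at the full rate, so exact stopping is a natural expectation.

Tomov (2026) studies the Module of Integral Absolute Complex Error, $\mathcal M_\alpha=(A_e^2+\alpha A_u^2)^{1/2}$, as a criterion that forces monotone tracking. For positive cascades he proves a lower bound, shows that every attaining response is monotone, and finds the exact range of weights for attainment, with and without a command cap. The range is restrictive: for $N$ identical lags, it excludes every $\alpha<N-1$. He leaves open what the optimum is outside that range and whether it overshoots.

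For three or more lags, we show that the attainment threshold is exactly the monotonicity threshold. Below it, the unique optimum alternates between pushing and braking forever, and its output crosses the target infinitely often. This holds for all time constants and all delays, with impulsive or with bounded commands. Two lags without a cap behave differently, since one push and one brake stop the output exactly.

The oscillation has an exact asymptotic description. Let $\lambda=\alpha A_u/A_e$ at the optimum. The pulse spacing tends to the half-period at which a unit square wave produces an output of amplitude $\lambda$. The ratio of successive pulse areas tends to a specified sampling zero.

Overshoot is not confined to real poles. Without a cap, it occurs at all small weights for every stable minimum-phase rational plant of relative degree at least three. The small-weight response has a universal shape, which plays the role of the Butterworth limit of quadratic control (Kwakernaak and Sivan, 1972).

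The cascade proof compares two integers: the number of sign changes along the plant state, and the corresponding number for the differentiated multiplier. Their difference cannot increase. It starts at no more than one, and decay of the error prevents it from ending below one. It is therefore constant, which fixes the structure of the whole response. A separate sign restriction on the square-wave response excludes exact stopping.

The tools have an established history. Sign counts of this kind go back to the Budan–Fourier theorem for splines (de Boor and Schoenberg, 1976) and serve as discrete Lyapunov functions in Mallet-Paret and Smith (1990). We adapt the comparison argument of Kolmogorov (1939). We also use one theorem on cardinal L-splines (Micchelli, 1976; Schoenberg, 1976), whose polynomial case is familiar from sampled systems (Åström et al., 1984).

The closest mathematical antecedent concerns pure integrators. There the dual problem is the Landau–Kolmogorov problem on the half-line. Matorin (1955) and Stechkin (1967) settled order three, and Schoenberg and Cavaretta (1970) constructed infinitely oscillating extremal splines for higher orders; see Karlin (1976) and Kovalenko (2018) for extensions. Those splines and their constants are not claimed here. Our results concern the optimal command and output of a stable plant.

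In control, an $L^1$ effort cost is known to produce sparse commands (Nagahara et al., 2016; Kalise et al., 2016). For stabilization of hyperbolic systems with no tracking cost, Agrachev and Kazandjian (2024) show that the optimal control stops after a finite time. The tracking area changes that conclusion here. Gulgonul (2026) designs monotone responses for low-order all-pole plants, with monotonicity imposed as a requirement.

## 2 Plant balance, admissible commands, and the attainment threshold

Table 1 lists the main symbols. Time is normalized, and $\|\cdot\|$ denotes the $L^1$ norm or total variation on $[0,\infty)$.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $H,\ h,\ \delta$ | Rational part of the plant, its impulse response, and the delay |
| $v,\ f$ | Centered command and delay-shifted error |
| $S,\ \alpha_*$ | Area intercept and attainment threshold |
| $\lambda,\ \psi$ | Effective price of effort and multiplier |
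| $s(\cdots)$ | Number of sign changes, zeros being ignored |
| $T,\ \rho$ | Limiting pulse spacing and pulse ratio |
| $D,\ \delta_t$ | Time derivative and unit impulse at $t$ |

### 2.1 Two classes of commands

The plant is $e^{-\delta p}H(p)$, where $\delta\ge0$ and $H$ is stable, rational and strictly proper, with $H(0)=1$. It starts at rest and receives the command $1+v$ for $t\ge0$. Its output $y$ is zero before time $\delta$. The shifted error $f(t)=1-y(t+\delta)$ and the two areas are

$$
f=F_0-h*v,\qquad F_0(t)=\int_t^\infty h,\qquad A_e=\delta+\|f\|,\qquad A_u=\|v\|. \tag{1}
$$

We minimize $\mathcal M_\alpha$, with $\alpha>0$, over one of two classes.

- **Class U (uncapped).** The command $v$ is a finite signed measure on $[0,\infty)$.
- **Class C (capped).** The command satisfies $v\in L^1$ and $-c_-\le v\le c_+$, where $0<c_\pm<\infty$.

Mollification shows that the infimum over class U equals the infimum over ordinary $L^1$ commands. Impulses are admitted so that it is attained.

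**Lemma 1 (Existence and reduction to a weighted sum).** *Let $H$ have relative degree at least two. In either class, every minimizing sequence for $\mathcal M_\alpha$ has a subsequence whose errors converge pointwise to the error of a minimizer. All minimizers have the same areas, and each minimizes*

$$
J_\lambda=\|f\|+\lambda\|v\|,\qquad \lambda=\alpha A_u/A_e. \tag{2}
$$

*Proof.* A minimizing sequence is bounded in total variation, so a subsequence converges weak-* to a command in the same class. The kernel $h$, extended by zero, is continuous. The errors therefore converge pointwise, and both norms are lower semicontinuous.

Both areas are convex in $v$. Strict convexity of $A_e^2+\alpha A_u^2$ makes the optimal pair unique. Moving from a minimizer toward a command with areas $(\tilde A_e,\tilde A_u)$ gives $A_e(\tilde A_e-A_e)+\alpha A_u(\tilde A_u-A_u)\ge0$. This proves the last assertion. ∎

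### 2.2 The attainable range

A *positive cascade* has

$$
H(p)=\prod_{j=1}^N(1+\sigma_jp)^{-1},\qquad \sigma_1=1,\quad 0<\sigma_j\le1.
$$

Put $S=\delta+\sum_j\sigma_j$ and $m_\alpha=\sqrt{\alpha/(1+\alpha)}$. Define

$$
\boxed{\alpha_*=\frac S{U_*}-1,\qquad U_*=\begin{cases}1&\text{in class U},\\ c_+\log(1+1/c_+)&\text{in class C}.\end{cases}} \tag{3}
$$

The attainment statements in the next proposition are Tomov's. We repeat the short argument to include measures.

**Proposition 2 (The two ranges of weights).** *For a positive cascade, $\mathcal M_\alpha\ge Sm_\alpha$. The bound is attained exactly when $\alpha\ge\alpha_*$, and then every minimizer has a nondecreasing output. If $\alpha<\alpha_*$ and $N\ge2$, the price in (2) satisfies $0<\lambda<1$.*

*Proof.* Integrating (1) gives $\delta+\int f+\int dv=S$. Hence $A_e+A_u\ge S$, with equality exactly when $f,v\ge0$. By Cauchy–Schwarz, $\mathcal M_\alpha\ge Sm_\alpha$, with equality exactly when also $A_u=S/(1+\alpha)$.

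Suppose $f,v\ge0$. For $-1<p<0$, transforming $0\le h*v\le F_0$ gives $\widehat v(p)\le(1/H(p)-1)/p$. Letting $p\downarrow-1$ yields $\int e^t\,dv\le1$.

Conversely, suppose $v\ge0$ and $\int e^t\,dv\le1$. The error of the first lag is $e^{-t}(1-\int_{[0,t]}e^r\,dv)$, which is nonnegative and nonincreasing. The other lags preserve both properties.

For a given area $U$, the moment $\int e^t\,dv$ is least for $U\delta_0$ in class U and for $c_+\mathbf 1_{[0,U/c_+]}$ in class C. The areas available with $f,v\ge0$ are therefore $0\le U\le U_*$. This proves the attainment statements.

Now let $\alpha<\alpha_*$. If $\lambda=0$, then $v=0$ minimizes $\|f\|$, which is false because the pair $(S-U_*,U_*)$ is available. If $\lambda>1$, the inequality $A_e+\lambda A_u\ge S+(\lambda-1)A_u$ forces $A_u=0$, and hence $\lambda=0$. If $\lambda=1$, then $A_e+A_u=S$ and $A_e=\alpha A_u$, so the bound would be attained. ∎

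## 3 The multiplier and the pulse structure

Section 7 will also need a chain of integrators. To treat both chains together, write

$$
A(p)=\prod_{j=1}^N(\kappa+\sigma_jp),\qquad \sigma_jx_j'+\kappa x_j=x_{j-1},\qquad x_0=-v,\quad x_N=f. \tag{4}
$$

For the cascade, $\kappa=1$ and every $x_j(0^-)=1$. For the *integrator chain*, $\kappa=0$, $\sigma_j=\lambda=1$, the class is U, $x_N(0^-)=1$, and the other initial states are zero. Its cost is

$$
J^0(f)=\|f\|+\|f^{(N)}\|,\qquad f=1\text{ on }(-\infty,0).
$$

In both cases $h$ is the impulse response of $1/A$. For $N\ge2$, minimizers of the weighted sum exist by the proof of Lemma 1.

For a function $u$, let $X_u=(x_N,\dots,x_1)$, where $x_N=u$ and $x_{j-1}=(\kappa+\sigma_jD)x_j$. Define $X^*_u$ in the same way with $\kappa-\sigma_jD$.

### 3.1 Optimality conditions

**Lemma 3 (A common multiplier).** *Consider $J_\lambda$, with $\lambda>0$, for a stable plant of relative degree $N\ge2$ or for the integrator chain with $N\ge2$. There are $\psi\in W^{N,\infty}(0,\infty)$ and $\phi$ with $|\phi|\le1$ such that every minimizer satisfies:*

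1. *$\phi f=|f|$ almost everywhere.*
2. *The positive and negative parts of $v$ are carried by $\{\psi\ge\lambda\}$ and $\{\psi\le-\lambda\}$, respectively.*
3. *In class U, $|\psi|\le\lambda$. In class C, $v=\pm c_\pm$ almost everywhere on $\{\pm\psi>\lambda\}$.*

*For a stable plant, $\psi(t)=\int_0^\infty h(r)\phi(t+r)\,dr$. For both chains, $A(-D)\psi=\phi$. Moreover,*

$$
\min J^0=C_N:=\max\{|\Psi^{(N-1)}(0)|:\ |\Psi|\le1,\ |\Psi^{(N)}|\le1\text{ on }[0,\infty)\}.
$$

*Proof.* For a stable plant, $\|F_0-h*v\|$ is a continuous convex function of $v$. The subdifferential sum rule at one minimizer gives $\phi$ satisfying condition 1, such that $v$ minimizes $\lambda\|v\|-\int\psi\,dv$ over its class. This last property is equivalent to conditions 2 and 3. For every admissible $\tilde v$,

$$
J_\lambda(\tilde v)\ge\int\phi F_0+\lambda\|\tilde v\|-\int\psi\,d\tilde v\ge J_\lambda(v). \tag{5}
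$$

Equality forces the same conditions on $\tilde v$.

For integrators, the standard interpolation inequalities control the intermediate derivatives. If $J^0(f)<\infty$ and $\Psi\in W^{N,\infty}$, integration by parts gives

$$
\int f\,(-D)^N\Psi+\int\Psi\,dv=(-1)^{N-1}\Psi^{(N-1)}(0). \tag{6}
$$

Thus $\min J^0\ge C_N$. Choose a smooth $f_0$ equal to one near zero and to zero for large $t$. In $L^1\times L^1$, let $m$ be the distance from $(f_0,-f_0^{(N)})$ to the subspace $\{(g,-g^{(N)}):g\in C_c^\infty(0,\infty)\}$. Then $m\ge\min J^0$.

Hahn–Banach gives $|\phi|,|\psi|\le1$ with $\phi=(-D)^N\psi$, for which (6) equals $m$. Hence $C_N\ge m$, and the three numbers coincide. Equality of (6) with the cost gives the stated conditions. ∎

### 3.2 One and two lags stop exactly

**Proposition 4 (Orders one and two).** *For a positive cascade with $N\le2$ in class U, every minimizer of $\mathcal M_\alpha$ has a nondecreasing output. For $\alpha<\alpha_*$, the minimizer is unique and reaches the target in finite time.*

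*Proof.* Only $\alpha<\alpha_*$ remains. If $N=1$, then $\alpha<\delta$. The minimum of $\mathcal M_\alpha$ under $A_e\ge\delta$ and $A_e+A_u\ge1+\delta$ is at $(\delta,1)$. Only $v=\delta_0$ realizes this pair.

If $N=2$, define $t_1$ by $F_0(t_1)=(1-\lambda)/(1+\lambda)$. With $h$ continued analytically to negative times, put

$$
\psi(t)=1-(1+\lambda)F_0(t_1-t),\qquad f(t)=\frac{h(t-t_1)}{h(-t_1)}\qquad(0\le t\le t_1).
$$

Afterwards put $\psi=-\lambda$ and $f=0$. Then $\psi$ decreases from $\lambda$ to $-\lambda$, while $\phi=1$ before $t_1$ and $\phi=-\lambda$ after it. The error decreases to zero. Its command is a positive impulse at $0$ and a negative impulse at $t_1$.

Conditions 1–3 hold, so (5) proves optimality. Equality in (5) forces $f=0$ after $t_1$ and confines $v$ to $\{0,t_1\}$. This determines $f$. ∎

### 3.3 Pulses and exponential decay

Fix a minimizer of $J_\lambda$ for one of the chains, with $N\ge3$ and $\kappa\lambda<1$. Let $t_*=\sup\{t:f(t)\ne0\}$. A *pulse* is an atom of $v$ in class U. In class C it is a maximal closed interval of positive length on which $v=c_+$, or $v=-c_-$, almost everywhere.

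**Lemma 5 (Local structure).** *Every bounded part of $[0,t_*]$ contains finitely many zeros of $f$ and finitely many pulses, and $v$ vanishes outside the pulses. The derivative $\psi'$ has opposite signs on the two sides of each pulse contained in $(0,t_*)$. There are $C,c>0$ such that*

$$
|X_f(t')|\le Ce^{-c(t'-t)}|X_f(t)|\qquad(t'\ge t\ge0). \tag{7}
$$

*Proof.* Since $\psi$ is continuous, $v$ has one sign near each point. There $e^{\kappa t/\sigma_1}x_1$ is monotone. By induction, each $e^{\kappa t/\sigma_j}x_j$ has finitely many monotone pieces. The zero set of $f$ is thus locally a finite union of points and intervals.

If $f$ vanishes on an interval, the state vanishes there, and optimality forces $f=v=0$ afterwards. This proves the assertion about zeros.

Between zeros, $\phi=\pm1$ and $\psi$ is an exponential polynomial. It cannot be a constant of modulus at most $\lambda$, because $\kappa\lambda<1$. Hence $|\psi|=\lambda$ only on a locally finite subset of $[0,t_*]$. Lemma 3 now gives the pulses. Just outside a pulse in $(0,t_*)$ we have $|\psi|<\lambda$, which gives the two signs of $\psi'$.

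Let $V(t)=\int_t^\infty|f|+\lambda|v|((t,\infty))$, and take the states right-continuous. Observability on an interval of length one gives

$$
|X_f(t)|\le C\,[V(t)-V(t+1)].
$$

In particular $X_f\to0$. Put $p_1=\psi$ and $p_{j+1}=(\kappa-\sigma_jD)p_j$. These functions are bounded, and $D\sum_j\sigma_jx_jp_j=-\psi v-\phi f$. Integration over $(t,\infty)$ gives $V(t)\le C|X_f(t)|$. The two estimates show that $V$ contracts by a fixed factor in each unit of time, and (7) follows. ∎

## 4 Counting sign changes along the plant and its multiplier

A *string* is a finite list of numbers, functions on intervals, and measures on intervals, read from left to right. Its number of sign changes is $s(\cdots)$. Signs of functions defined almost everywhere are understood in the essential sense.

**Lemma 6 (Variation through a chain).** *Let $x_0$ be a finite measure, and let $\sigma_jx_j'+\kappa x_j=x_{j-1}$ on $[a,b]$ for $1\le j\le m$. For every real $\beta$,*

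$$
s\big(x_m|_{[a,b]},x_{m-1}(b),\dots,x_1(b),\beta\big)\le s\big(x_m(a),\dots,x_1(a),x_0|_{(a,b]},\beta\big).
$$

*The choice $a=0^-$ is allowed. For the factors $\kappa-\sigma_jD$, the same statement holds with time reversed.*

*Proof.* Suppose $x_j$ has alternating signs at $r_1<\dots<r_k$. The derivative of $e^{\kappa t/\sigma_j}x_j$ is a positive multiple of $x_{j-1}$. For $i\ge2$, therefore, $x_{j-1}$ takes the sign of $x_j(r_i)$ in $(r_{i-1},r_i]$. The sign of $x_j(r_1)$ is taken by $x_j(a)$, or by $x_{j-1}$ in $(a,r_1]$.

Replacing $x_j|_{[a,b]}$ by the pair $x_j(a),\,x_{j-1}|_{(a,b]}$ thus cannot lower the count of any string. Make this replacement for $j=m,\dots,1$. ∎

On a given interval, let $Z(u)$ count the sign changes of $u$ and let $Z_0(u)$ count its zeros. Suppose that $A(D)u$ is carried by $K$ disjoint points or intervals in $(a,b)$ and has one sign on each. If $u$ has finitely many zeros and $u(a)u(b)\ne0$, then

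$$
Z_0(u)+s(X_u(b))\le s(X_u(a))+K. \tag{8}
$$

With $Z$ in place of $Z_0$, this is Lemma 6. To include touching zeros, add a small multiple of $e^{-\kappa t/\sigma_N}$ to $u$. The other states do not change, and the crossings persist. One of the two signs of the multiple turns at least half of the touching zeros into pairs of crossings.

Inequality (8) holds for any chain of at least two stages. Equality requires the $K$ signs to alternate.

Call $t\in(0,t_*)$ *regular* if it lies outside the pulses and $f(t)\psi'(t)\ne0$. Outside the pulses, only isolated times fail to be regular. Let $a<b$ be regular, with $K$ pulses between them. The measure $A(-D)\psi'=\phi'$ has one atom at each sign change of $f$. Lemmas 5 and 6 give

$$
K\le Z(\psi'),\qquad Z(\psi')+s(X^*_{\psi'}(a))\le s(X^*_{\psi'}(b))+Z(f). \tag{9}
$$

A *companion* of $f$ is a function $u$ with three properties: its zeros are locally finite; it vanishes at every zero of $f$; and $A(D)u$ has one sign on each pulse and vanishes elsewhere. In particular, $f$ is its own companion. Adding (8), (9) and $Z(f)\le Z_0(u)$ shows that

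$$
\boxed{d_u(t)=s(X_u(t))-s(X^*_{\psi'}(t))\ \text{ is nonincreasing}} \tag{10}
$$

along the regular times at which $u\ne0$.

If $d_f(a)=d_f(b)$, all these inequalities are equalities. The pulses in $(a,b)$ then alternate, every zero of $f$ is a crossing, and $\psi'$ changes sign once per pulse and nowhere else.

## 5 The square-wave response and its modes

Sections 5 and 6 use the following hypothesis.

> **(H)** Either the plant is a positive cascade with $N\ge3$ and $0<\lambda<1$, in class U or C, or it is the integrator chain with $N\ge4$.

### 5.1 A periodic comparison function

Fix $T>0$. For $z<0$, there is exactly one solution $u_z$ on $\mathbb R$ of

$$
A(D)u_z=\sum_{k\in\mathbb Z}z^k\delta_{kT},\qquad u_z(t+T)=zu_z(t),
$$

because the free multipliers $e^{-\kappa T/\sigma_j}$ are positive. For $0<t\le T$, the value $u_z(t)$ is the rational continuation in $z$ of $\sum_{k\ge0}h(t+kT)z^{-k}$.

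The state $x_1$ of $u_z$ is a nonzero exponential between impulses, so no state vanishes on an interval. Apply (8) to the first $j\ge2$ stages on an interval of length $T$. It shows that $x_j$ has exactly one zero modulo $T$. By Rolle's theorem, the zero of $x_{N-1}$ lies strictly between those of $x_N$. The zeros of $u_z$ are therefore simple.

Let $G_0=\operatorname{sgn}\sin(\pi t/T)$, and define $G_1,\dots,G_N$ by

$$
\sigma_jG_j'+\kappa G_j=G_{j-1},\qquad G_j(t+T)=-G_j(t).
$$

Then $G_N'=2u_{-1}$. The amplitude of $G_N$ is continuous in $T$. It tends to zero as $T\to0$. As $T\to\infty$, it tends to one for a cascade and to infinity for integrators. We may therefore choose $T$, and then $\tau$, so that

$$
\boxed{\max|G_N|=\lambda,\qquad G_N'(\tau)=0,\quad 0<\tau\le T.} \tag{11}
$$

Proposition 10 will show that $T$ is unique.

Put $E(t)=\pm G_N(\tau-t)$, with the sign chosen so that $E(0)=\lambda$. The only critical points of $E$ are the nondegenerate extrema $E(kT)=(-1)^k\lambda$. The function $\phi_E=A(-D)E$ equals $\pm1$ and switches exactly on $\tau+T\mathbb Z$.

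**Lemma 7 (Two sign restrictions).** *Under (H):*

*(a) $s\big(G_N(\tau),\dots,G_1(\tau),G_0(\tau^+)\big)\le N-2$.*

*(b) If $\tau=T$, then $s(G_N',\dots,G_1')\le N-3$ just after $\tau$.*

*Proof.* Let $(g_0,g_1,g_2)$ be either $(G_0,G_1,G_2)$ or $(G_1',G_2',G_3')$. On $(0,T)$ we have $g_0>0$. The continuous antiperiodic function $g_1$ is therefore negative before some $t_0\in(0,T)$ and positive after it. If $\sigma$ is the time constant of the stage from $g_1$ to $g_2$, then

$$
-\sigma(1+e^{\kappa T/\sigma})\,g_2(0)=\int_0^Te^{\kappa t/\sigma}g_1\,dt\ge e^{\kappa t_0/\sigma}\int_0^Tg_1\,dt,
$$

with strict inequality when $\kappa=1$.

For the first triple, the last integral is nonnegative because $G_1$ is concave with opposite end values. Hence $G_2(0)\le0$. For the second triple, the integral equals $-2G_2(0)\ge0$. In both cases $g_2(0)\le0$, strictly if $\kappa=1$, and so $g_2\le0$ on $[0,t_0]$. Neither triple ever alternates strictly in sign.

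For (a), note that $G_{N-1}(\tau)=\kappa G_N(\tau)$. If $\kappa=1$, delete the repeated entry $G_N$. If $\kappa=0$, delete the zero entry $G_{N-1}$. Under (H), the remaining $N$ entries include $G_2,G_1,G_0$, so they have at most $N-2$ sign changes.

For (b), the case $N=3$, $\kappa=1$ cannot occur, since then $G_3'(0)<0$. Thus $N\ge4$. Just after $\tau$, all entries are nonzero, and $G_N'$ and $G_{N-1}'$ have the same sign. A different adjacent pair among $G_3',G_2',G_1'$ also has the same sign. ∎

Part (a) fails for two lags and for three integrators. In both cases the optimum stops exactly (Proposition 4 and Lemma 14).

### 5.2 Faster modes have more sign changes

Let $\mathcal R=\{z<0:u_z(\tau)=0\}$, so that $-1\in\mathcal R$. We use the following theorem on generalized Euler–Frobenius polynomials (Micchelli, 1976; Schoenberg, 1976).

> If $A$ has degree $N$ and only real roots, then $z\mapsto u_z(\tau)$ has $N-1$ distinct negative zeros for $0<\tau<T$, and $N-2$ distinct negative zeros for $\tau=T$.

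A *null spline*, on $\mathbb R$ or on $[T,\infty)$, is a function $u$ that vanishes on $\tau+T\mathbb Z$ and for which $A(D)u$ consists of impulses on $T\mathbb Z$.

A nonzero solution of $A(D)u=0$ with a zero of multiplicity $N-1$ has no other real zero, by Rolle's theorem. Hence a null spline that vanishes on one interval $[kT,(k+1)T]$ vanishes on the neighboring intervals, and so everywhere. The null splines therefore form a space of dimension at most $N-1$, or at most $N-2$ if $\tau=T$. The independent functions $u_z$, $z\in\mathcal R$, are a basis.

For $z\in\mathcal R$, define

$$
\iota(z)=s(X_{u_z}(t))-s(X^*_{E'}(t))
$$

at times when all entries are continuous and nonzero. The proof of (10), applied to $u_z$ and $E$, shows that this expression is nonincreasing in $t$. It is also periodic, so it is constant.

**Lemma 8 (Ordering of the modes).** *We have $\iota(-1)=0$. If $z,z'\in\mathcal R$ and $|z'|<|z|$, then $\iota(z')>\iota(z)$.*

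*Proof.* The definition of $E$ gives $\iota(-1)=s(X_{u_{-1}}(t))-s(X_{u_{-1}}(\tau-t))$. This constant changes sign under $t\mapsto\tau-t$, so it is zero.

Choose $c\ne0$ so that $u=u_z-cu_{z'}$ has a zero outside $\tau+T\mathbb Z$. Fix a generic $t$. For large $n$, the interval $[t-nT,t+nT]$ contains at least $2n+1$ zeros of $u$ and at most $2n$ impulses. At its right end the state has the signs of $X_{u_z}$, and at its left end those of $-cX_{u_{z'}}$. Inequality (8) gives $s(X_{u_z}(t))+1\le s(X_{u_{z'}}(t))$. ∎

## 6 The complete optimum below the threshold

We shall use a simple cutoff. Suppose $\Psi\in W^{N,\infty}$, $|A(-D)\Psi|\le1$, and $0<\vartheta<1$. If $0\le\eta\le1$ is smooth and varies slowly enough, Leibniz's rule gives

$$
|A(-D)(\vartheta\eta\Psi)|<1. \tag{12}
$$

The length needed for $\eta$ to pass from one to zero depends only on $A$, $\vartheta$ and $\|\Psi\|_{W^{N,\infty}}$.

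### 6.1 Why the output cannot stop exactly

**Proposition 9 (No finite settling).** *Under (H), $t_*=\infty$. The error has infinitely many sign changes, and the command has infinitely many pulses.*

*Proof.* Suppose $t_*<\infty$, and let $n$ be the number of sign changes of $f$. The last pulse ends at $t_*$; let $\chi$ be its sign. Integrating backward from the zero state shows that $x_j$ has the sign $(-1)^{j-1}\chi$ just before $t_*$.

Apply Lemma 6 from $0^-$ to such a time, with $\beta=-\chi$. The left string has $n+N$ sign changes. The initial states are nonnegative, so $v$ has at least $n+N-1$ sign changes. There are consequently times

$$
r_1<\dots<r_{n+N}=t_*
$$

at which $\psi$ alternates in sign and $|\psi|\ge\lambda$. Also $|\psi|\le\lambda$ on $[t_*,\infty)$, since $v$ vanishes after $t_*$.

Put $\tilde E(t)=\chi E(t-t_*-\zeta)$. Choose $\zeta>0$ small, so that $|\tilde E(r_i)|<\lambda$ for all $i$ and $A(-D)\tilde E$ does not switch in $[t_*,t_*+\zeta)$.

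On $[t_*,\infty)$, let $\tilde\psi=\vartheta\eta\psi$ as in (12), with $\eta=1$ near $t_*$ and $\eta=0$ far away. Continue $\tilde\psi$ to the left as the solution of $A(-D)\tilde\psi=\phi$ with matching derivatives up to order $N-1$. As $\vartheta\uparrow1$, it converges to $\psi$ uniformly on $[0,t_*]$.

For $\vartheta$ near one, the difference $\Delta=\tilde\psi-\tilde E$ has the sign of $\psi$ at every $r_i$. At $t_*+\zeta+iT$, $i\ge0$, it has the sign $-(-1)^i\chi$. Take $b=t_*+\zeta+kT$ beyond the support of $\eta$. Then

$$
Z(\Delta)\ge n+N+k\qquad\text{on }[0,b].
$$

Now apply Lemma 6 to $\Delta$ with time reversed. The right string has four contributions:

- Near $b$ we have $\Delta=-\tilde E$. The entries at $b$, together with $A(-D)\Delta(b^-)$, give at most $N-2$ changes by Lemma 7(a).
- On $(t_*,b)$, the function $A(-D)\Delta$ has the sign of $-A(-D)\tilde E$. This gives $k$ changes.
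- On $(0,t_*)$, it is zero or has the sign of $f$. This gives at most $n$ changes.
- The junction at $t_*$ gives at most one change.

Thus $Z(\Delta)\le n+N+k-1$, a contradiction. Hence $t_*=\infty$.

If $f$ had finitely many sign changes, $\phi$ would eventually be a constant $\pm1$. For integrators this contradicts boundedness of $\psi$. For a cascade it gives $|\psi|=1>\lambda$ eventually, which contradicts Lemma 3 in class U and integrability of $v$ in class C. Finally, (8) shows that infinitely many zeros require infinitely many pulses. ∎

### 6.2 The limiting period

The integer $d_f$ is bounded and nonincreasing, so it is eventually constant. By Section 4, the late pulses have alternating signs $\chi_j$. Each contains one extremum $t_j$ of $\psi$, and $\psi$ is monotone on $[t_j,t_{j+1}]$.

The pulse lengths tend to zero because $\|v\|<\infty$. Since $\psi$ is Lipschitz, $\chi_j\psi(t_j)\ge\lambda$ tends to $\lambda$. In particular the late arcs contain no constant piece and are strictly monotone.

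**Proposition 10 (Convergence of the multiplier).** *Under (H), $t_{j+1}-t_j\to T$, and*

$$
\chi_j\psi(t_j+\cdot)\to E\ \text{ in }C^{N-1}_{\rm loc}(\mathbb R),\qquad \chi_j\phi(t_j+\cdot)\to\phi_E\ \text{ in }L^1_{\rm loc}(\mathbb R).
$$

*In particular, (11) determines $T$ uniquely.*

*Proof.* For $\Psi=\psi$ or $E$, let $\bar s(t)=s(X^*_\Psi(t),A(-D)\Psi(t))$. On an interval whose endpoints avoid the zeros of $\Psi$ and the switches, Lemma 6 gives

$$
Z(\Psi)+\bar s(a)\le\bar s(b)+Z(A(-D)\Psi). \tag{13}
$$

The slack in (13) is a nonnegative integer and is additive over adjacent intervals. For $E$ it vanishes over each period, and hence on every interval. For $\psi$ it is bounded on late intervals, because $Z(\psi)\ge K-1$ and (8) gives $Z(\phi)\le K+N$. It therefore vanishes on all intervals in some late half-line.

Let $\omega\in W^{N,\infty}$ have compact support well inside the region where (13) is an equality, with $|\omega|<\lambda$ and $|A(-D)\omega|<1$. Subtracting $\omega$ from $\Psi$ changes neither the end strings nor the signs of $A(-D)\Psi$. Hence $Z(\Psi-\omega)\le Z(\Psi)$.

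The difference changes sign at least once on each monotone arc of $\Psi$, so it does so exactly once. Consequently, where $\omega$ meets an arc while moving in the direction of that arc, $|\omega'|\le|\Psi'|$. A steeper meeting would produce three sign changes.

For $|\xi|<\lambda$, let $\mu_j(\xi)$ be the value of $|\psi'|$ at the point of $[t_j,t_{j+1}]$ where $\chi_j\psi=\xi$. Define $\mu(\xi)$ likewise for $E$ on $[0,T]$. Fix $\vartheta<1$. Using (12), compare $\psi$ with a cut-off translate of $\vartheta E$, and compare $E$ with a cut-off translate of $\vartheta\chi_j\psi$. For large $j$, this gives

$$
\vartheta\,\mu(\xi/\vartheta)\le\mu_j(\xi)\le\vartheta^{-1}\mu(\vartheta\xi)\qquad(|\xi|<\vartheta\lambda).
$$

Thus $\mu_j\to\mu$ locally uniformly. Since $\mu>0$, the travel times $\int d\xi/\mu_j$ between fixed levels also converge.

Translate $\chi_j\psi$ so that its zero on the $j$th arc coincides with the zero of $E$ in $(0,T)$. These translates converge to $E$ on $(0,T)$ and are precompact in $C^{N-1}_{\rm loc}$. Every limit has nondegenerate extrema at $0$ and $T$, because $N\ge3$, and no critical point between them. The translated endpoints of the arc therefore tend to $0$ and $T$. Applying this to consecutive arcs proves the assertions about $t_j$ and $\psi$.

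The translates of $\phi$ then converge weak-*. They also converge in $L^1_{\rm loc}$, because $|g-\phi_E|=1-g\phi_E$ whenever $|g|\le1$. ∎

### 6.3 Decay requires one additional sign change

**Lemma 11 (The final count).** *Assume (H). Let $u$ be a companion of $f$ on a half-line, with $X_u$ decaying exponentially. Then the eventual value $d_u^\infty$ of $d_u$ is at least one.*

*Proof.* Fix $a\in(0,\tau)$ and put $n_j=|X_u(t_j+a)|$. For large $j$ this is positive, since $t_j+a$ lies outside the pulses and $u$ vanishes on no interval. Choose $\gamma<1$ with $n_j\gamma^{-j}\to0$. Infinitely many $j$ then satisfy $n_{j+i}\le\gamma^in_j$ for all $i\ge0$.

The first state equation bounds the mass of $A(D)u$ on pulse $j+i+1$ by $C(n_{j+i}+n_{j+i+1})$. Along a subsequence, therefore, $u(t_j+\cdot)/n_j$ converges locally uniformly on $[a,\infty)$ to a decaying function $u_\infty$. The states converge away from $T\mathbb Z$, and $|X_{u_\infty}(a)|=1$.

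By Proposition 10, $A(D)u_\infty$ consists of impulses on $T\mathbb Z$. Each switch of $\phi_E$ is a limit of translated zeros of $f$, so $u_\infty(\tau+kT)=0$ for $k\ge0$.

Pass to a further subsequence on which the translates of $\phi$ converge almost everywhere. For almost every $t$ at which all entries of $X_{u_\infty}(t)$ are nonzero, the signs pass to the limit:

$$
s(X_{u_\infty}(t))-s(X^*_{E'}(t))=d_u^\infty. \tag{14}
$$

*Case 1: $u_\infty=0$ on $[T,\infty)$.* On $[a,T]$, it is a nonzero free solution with a zero of multiplicity $N-1$ at $T$. It has no other zero, so $\tau=T$. Just before $T$, its state has $N-1$ sign changes. Lemma 7(b) and (14) give $d_u^\infty\ge2$.

*Case 2: $u_\infty$ is a nonzero null spline on $[T,\infty)$.* Let $u_z$ be the mode of largest $|z|$ in its expansion. Decay gives $|z|<1$. Evaluating (14) at large times gives $d_u^\infty=\iota(z)$, which is at least one by Lemma 8. ∎

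### 6.4 Structure, uniqueness, and the sharp threshold

**Theorem 12 (The weighted-sum optimum).** *Under (H), $J_\lambda$ has a unique minimizer, with the following properties.*

1. *The command is an infinite, locally finite sequence of pulses with alternating signs. The first is positive and starts at zero.*
2. *The zeros of $f$ form an infinite sequence tending to infinity, and $f$ changes sign at each.*
3. *The set $\mathcal R$ meets $(-1,0)$. Let $\rho$ be its element there closest to $-1$. If $v_j$ is the signed area of pulse $j$ and $t_j$ is any point of that pulse, then*

$$
\boxed{t_{j+1}-t_j\to T,\qquad \frac{v_{j+1}}{v_j}\to\rho,\qquad \frac{f(t_j+\cdot)}{v_j}\to-u_\rho,} \tag{15}
$$

*where the last limit is locally uniform.*

*Proof.* **Structure.** Choose a regular $a$ so that $[0,a]$ contains no pulse except possibly one starting at zero. The initial states are nonnegative. The argument for (8), started at $0^-$, gives $Z_0(f)+s(X_f(a))\le1$, and equality requires a positive pulse at zero.

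Thus $d_f(a)\le1$. By (7) and Lemma 11, $d_f^\infty\ge1$. Hence $d_f\equiv1$, and the counts are equalities on $[0^-,a]$ and on every later regular interval. Together with Proposition 9, this proves assertions 1 and 2.

**Asymptotics.** Repeat the limit construction of Lemma 11 with $u=f$. By (7), it applies to a subsequence of any sequence of indices tending to infinity. Case 1 is excluded because $d_f=1$. In Case 2 we have $X_{u_\infty}(T+a)\ne0$. It follows that $\liminf n_{j+1}/n_j>0$.

The normalized translates are therefore precompact on the whole line. Each limit is a nonzero null spline satisfying (14). Letting $t\to\infty$ and $t\to-\infty$ shows that its largest and smallest modes both have $\iota=1$. By Lemma 8, the limit is a multiple of the single mode with $\iota=1$.

Since $\iota$ is integer-valued and $\iota(-1)=0$, that mode is $u_\rho$. The impulses of $u_\rho$ have masses $\rho^k$, while $A(D)f=-v$. This proves (15). The choice of $t_j$ within a pulse is immaterial, because the lengths tend to zero.

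**Uniqueness.** In class C, the common multiplier determines $v$ almost everywhere. In class U, two minimizers have the same zeros, namely the switches of $\phi$. They also have the same impulse times, namely zero and the sign changes of $\psi'$.

Let $u$ be the difference of their errors, and suppose their masses first differ at $t_i$. Just after $t_i$, all states of $u$ have one sign, so $d_u\le0$. If $u$ never again vanishes on an interval, this contradicts (10) and Lemma 11.

Otherwise, $u$ first returns to rest at an impulse time $t_k>t_i$. Just before $t_k$ we have $s(X_u)=N-1$. Since $\psi'(t_k)=0$, we also have $\psi'\psi''<0$ there. The entries $\psi'$ and $\kappa\psi'-\sigma_N\psi''$ then agree in sign, so $s(X^*_{\psi'})\le N-2$. Thus $d_u\ge1$, again contradicting (10). ∎

**Theorem 13 (Exact overshoot threshold for MIACE).** *Consider a positive cascade with $N\ge3$ and any delay, in class U or C. For a minimizer of $\mathcal M_\alpha$,*

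$$
\boxed{\text{monotone output}\iff\text{no overshoot}\iff\mathcal M_\alpha=Sm_\alpha\iff\alpha\ge\alpha_*.}
$$

*If $\alpha<\alpha_*$, the minimizer is unique and is described by Theorem 12 with $\lambda=\alpha A_u/A_e$. In that case, for every $k$ there is $\varepsilon_k>0$ such that each admissible command with $\mathcal M_\alpha\le\min\mathcal M_\alpha+\varepsilon_k$ makes the output cross its target at least $k$ times.*

*Proof.* Lemma 1, Proposition 2 and Theorem 12 give everything except the last assertion. If that failed, there would be a minimizing sequence with fewer than $k$ crossings. A subsequence of its errors would converge pointwise to the optimal error. That error has strictly alternating signs at $k+1$ points, which is a contradiction. ∎

For three identical lags, the decay ratio has a short formula. Put $q=e^{-T}/z$ and $\theta=\tau/T$. The equation $u_z(\tau)=0$ becomes

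$$
\theta^2+(1+2\theta-2\theta^2)q+(1-\theta)^2q^2=0.
$$

One root corresponds to $z=-1$. The product of the roots gives $\rho=-e^{-2T}(T/\tau-1)^2$.

## 7 Small weights and general minimum-phase plants

Now let $H$ have all its poles and zeros in the open left half-plane. Assume $H(p)\sim k_\infty p^{-N}$ at infinity, with $N\ge3$. Then $k_\infty>0$, since $H(0)=1$. This section uses class U.

### 7.1 The limiting profiles

Write $f_N^*$ for the minimizer of $J^0$. For $N\ge4$, Theorem 12 shows that it is unique and changes sign infinitely often. The next lemma treats $N=3$. Its extremal functions are the classical ones of Matorin and Stechkin.

**Lemma 14 (Three integrators).** *Let $\ell=3^{1/3}$. The minimizer $f_3^*$ is unique, and $-f_3^{*\prime}$ is the triangular function of unit area with vertices at $0,\ell,3\ell$. Its command has impulses of signs $+,-,+$ at those points, and $C_3=2\ell$.*

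*Proof.* The stated profile has $\|f\|=4\ell/3$ and $\|f'''\|=2\ell/3$. The cubic

$$
\Pi(t)=1-t(t-3\ell)^2/6
$$

takes the values $1,-1,1$ at $0,\ell,3\ell$, and its critical points are $\ell$ and $3\ell$. Extend it beyond $3\ell$ by successive even reflections of its arc on $[\ell,3\ell]$. The extension $\Psi$ satisfies $|\Psi|,|\Psi'''|\le1$ and $\Psi''(0)=2\ell$. Identity (6) proves optimality.

Equality confines the impulses to $0,\ell,3\ell,5\ell,\dots$ and makes $f$ vanish at $3\ell,5\ell,\dots$. Between these zeros $f$ is quadratic, and it is $C^1$, so $|f'|$ has the same value at all of them. Integrability forces $f=0$ after $3\ell$. The three terminal conditions then determine the three masses. ∎

### 7.2 Overshoot at every small weight

**Theorem 15 (Universal small-weight limit).** *Let $H$ be stable, rational and minimum phase, with $H(0)=1$ and relative degree $N\ge3$. Allow any delay, and minimize over class U. There is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$, every minimizer of $\mathcal M_\alpha$ overshoots.*

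*As $\alpha\to0$, the time scale $\varepsilon=(\lambda/k_\infty)^{1/N}$ tends to zero. For any choice of minimizers, $f(\varepsilon\,\cdot)\to f_N^*$ uniformly and in $L^1$, and*

$$
\boxed{(A_e-\delta)^{N-1}A_u\to\frac{(N-1)^{N-1}}{k_\infty}\Big(\frac{C_N}N\Big)^N.} \tag{16}
$$

*The peak overshoot tends to a number depending only on $N$. That number is zero for $N=3$ and positive for $N\ge4$.*

*Proof.* **The limit.** Extend $f$ by one to negative times and put $g=-f'$. The plant equation gives

$$
\widehat v=\frac{1/H(p)-1}{p}\,\widehat g-\widehat f.
$$

The multiplier of $\widehat g$ is a polynomial with leading term $p^{N-1}/k_\infty$, plus a stable strictly proper function. Hence

$$
\|v+f^{(N)}/k_\infty\|\le C\sum_{i<N}\|f^{(i)}\|. \tag{17}
$$

The errors produced by class U are exactly the functions with $J^0(f)<\infty$.

In particular $\inf\|f\|=0$, so the optimal $\|f\|$ tends to zero with $\alpha$. Since $f(0)=1$ and $|f'|\le C(1+\|v\|)$, it follows that $\|v\|\to\infty$. Thus $\lambda>0$ for small $\alpha$, and $\lambda\|v\|\le\|F_0\|$ gives $\lambda\to0$.

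Put $\tilde f=f(\varepsilon\,\cdot)$. Estimate (17) and the interpolation inequality $\|\tilde f^{(i)}\|\le CJ^0(\tilde f)$ give

$$
\|f\|=\varepsilon\|\tilde f\|,\qquad \lambda\|v\|=\varepsilon\|\tilde f^{(N)}\|+O(\varepsilon^2)J^0(\tilde f),
$$

uniformly over all admissible errors. The rescaled minimizers therefore form a minimizing family for $J^0$. By compactness and uniqueness, $\tilde f^{(N)}$ converges weak-* to the $N$th derivative of $f_N^*$, and $\tilde f\to f_N^*$ pointwise.

Both terms of $J^0$ are lower semicontinuous and their sum converges, so each converges. Scheffé's lemma gives $L^1$ convergence, and the uniform Lipschitz bound gives uniform convergence.

Optimality of $f_N^*$ under time dilation splits $C_N$ between the two terms in the ratio $(N-1):1$. This proves (16) and the assertion about the limiting overshoot. It also proves overshoot at small weights when $N\ge4$.

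**Relative degree three.** Suppose that minimizers with $f\ge0$ exist along a sequence $\varepsilon\to0$. Write $k_\infty/H(p)=p^3+a_2p^2+O(p)$. Put $\tilde\psi=\psi(\varepsilon\,\cdot)/\lambda$ and $\tilde\phi=\phi(\varepsilon\,\cdot)$, so that $|\tilde\psi|\le1$.

Invert the formula for $\psi$ in Lemma 3. The strictly proper part of $1/H$ acts boundedly on $L^\infty$. The interpolation inequality then bounds $\tilde\psi$ in $W^{3,\infty}$, and

$$
-\tilde\psi'''+\varepsilon a_2\tilde\psi''=\tilde\phi+O(\varepsilon^2). \tag{18}
$$

Along a subsequence, $\tilde\psi\to\psi_0$ in $C^2_{\rm loc}$. By (17), the rescaled commands converge weak-* to the three impulses of Lemma 14. Hence $\tilde\psi$ takes the values $1,-1,1$ at points tending to $0,\ell,3\ell$. Since $f_3^*>0$ on $[0,3\ell)$, we have $\psi_0'''=-1$ there. Thus $\psi_0=\Pi$ on $[0,3\ell]$.

On an open interval where $|\tilde\psi|<1$, the command vanishes and $\tilde f$ is analytic. Since $\tilde f\ge0$, on such an interval

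$$
\tilde\phi=1\text{ almost everywhere},\quad\text{or}\quad\tilde f\equiv0. \tag{19}
$$

*Suppose $H$ has a zero $p_0$.* If $\psi_0'''=-1$ throughout $\{|\psi_0|<1\}$, then $\psi_0$ follows $\Pi$ past its nondegenerate maximum at $3\ell$. It reaches $-1$ at $4\ell$ with negative slope, which is impossible.

By (19), therefore, $\tilde f$ and the rescaled command vanish on some fixed interval along a subsequence. A minimal realization is then at equilibrium, and optimality gives $f=v=0$ after a time $O(\varepsilon)$. Their transforms are entire and satisfy

$$
1-p\widehat f(p)=H(p)\big(1+p\widehat v(p)\big).
$$

Thus $p_0\widehat f(p_0)=1$. This contradicts $\widehat f(p_0)=O(\varepsilon)$.

*Suppose $H$ has no zeros.* Then $k_\infty/H$ is a Hurwitz cubic, so $a_2>0$. Let $(r_1,r_2)$ be the component of $\{|\tilde\psi|<1\}$ containing $2\ell$. We have $r_1\to\ell$, $r_2\to3\ell$, $\tilde\psi(r_1)=-1$, $\tilde\psi(r_2)=1$ and $\tilde\psi'(r_2)=0$. By (19), $\tilde\phi=1$ on this interval.

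Put $\psi_\pm(r)=\tilde\psi(r_2\pm r)$ for $0\le r\le R=r_2-r_1$. Equation (18) gives

$$
(\psi_+-\psi_-)'''\le\varepsilon a_2(\psi_++\psi_-)''+O(\varepsilon^2).
$$

At zero, both functions have value one, slope zero, and the same second derivative. Three integrations give

$$
\psi_+(R)-\psi_-(R)\le\varepsilon a_2\int_0^R(\psi_++\psi_--2)\,dr+O(\varepsilon^2).
$$

Here $\psi_+\le1$, and $\int_0^R(\psi_--1)\to\int_\ell^{3\ell}(\Pi-1)<0$. For small $\varepsilon$ we obtain $\psi_+(R)<\psi_-(R)=-1$. This contradicts $|\tilde\psi|\le1$. ∎

## 8 Interpretation and scope

For a cascade of three or more lags, the monotonicity associated with MIACE comes from the equality case of the area balance and ends with it. Once the weight makes braking worthwhile, exact stopping is never the cheapest way to brake. The condition $\alpha\ge\alpha_*$ is thus necessary as well as sufficient for the criterion alone to deliver a monotone optimum.

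The optimum is taken over commands, so it bounds every controller structure in the nominal step experiment. Tomov's internal-model realization generates any compactly supported piecewise constant $v$, and such commands approach the minimum in either class. Below the threshold, Theorem 13 keeps all nonovershooting controllers a positive distance above that minimum. It does not identify the best member of a fixed PI or PID family, which may be monotone.

Infinitely many crossings do not imply a large overshoot. The oscillation decays geometrically, and for relative degree three the uncapped peak overshoot tends to zero with the weight. The limits in (15) are proved without a convergence rate, and the early pulse times are not given in closed form.

For plants with zeros or complex poles, only small weights without a cap are treated. The capped problem for one or two lags is not solved here. All statements assume an exact model.

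## 9 Conclusion

For every positive cascade of at least three lags with pure delay, with impulsive or with capped commands, the MIACE optimum is monotone exactly when $\alpha\ge S/U_*-1$. Below that value it is a unique infinite train of alternating pulses, with a limiting period and decay ratio determined by the square-wave and sampled impulse responses. One and two lags without a cap instead stop exactly at the target.

For stable minimum-phase rational plants of relative degree at least three, without a cap, small weights always produce overshoot. The limiting response depends only on the relative degree, and the half-line Landau–Kolmogorov constant fixes the limiting trade-off between tracking and effort.
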